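\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Sharp Isoperimetric Results on the Redundancy of Universal Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest fraction of a smooth $d$-parameter family of sources, measured by Jeffreys' prior, that one code can compress with expected redundancy at most $r$. For every level $r$ that grows with the sequence length $n$, we determine this fraction to second order. It is a volume term minus a surface term, and the surface term is $n^{-1/2}$ times a universal constant times the isoperimetric profile of the Fisher metric. The converse holds for all codes, and a matching code is constructed. This corrects and sharpens a bound of Beirami and Fekri for conditional two--stage codes. We also show that an optimal code favoring a given fraction of the sources must favor an isoperimetric region, and we obtain the $n^{-1/2}$ term of the minimax redundancy. For fixed $r$, we improve the leading term itself and locate the optimum within a factor of about $\sqrt{\pi d}$.
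\end{abstract}

\section{Introduction}
\label{sec:intro}
Short files are often compressed one at a time by a code that does not know their statistics. The cost of learning these statistics is then a visible part of every codeword. A code can lower this cost on some sources, and it is natural to ask how many sources it can favor in this way.

Let $\mc{A}$ be a finite alphabet, and let $\mu_\theta$, $\theta\in\Theta\subset\R^d$, be a family of sources. All logarithms are natural. A \emph{length function} is a map $l_n:\mc{A}^n\to\R$ with $\sum_{x^n}e^{-l_n(x^n)}\le1$. As in~\cite{BF}, lengths need not be integers, so our converse results cover every uniquely decodable code. The expected and minimax redundancies are
\begin{equation}
R_n(l_n,\theta)=\E_\theta\left[l_n(X^n)+\ln\mu_\theta(X^n)\right],\qquad
\bar R_n=\inf_{l_n}\max_{\theta\in\Theta}R_n(l_n,\theta).
\end{equation}

Rissanen~\cite{Ris} showed that the set of sources with redundancy below $(1-\epsilon)\frac d2\ln n$ has vanishing volume. Merhav and Feder~\cite{MF} bounded its probability under the capacity-achieving prior of a general family, and Barron and Hengartner~\cite{BH} applied Rissanen's theorem to superefficiency. The constant term of $\bar R_n$ was found by Clarke and Barron~\cite{CB}; see also~\cite{XB,Att}, and~\cite{BFBD} for recent finite-length bounds. Beirami and Fekri~\cite{BF} stated an explicit bound on the Jeffreys probability of the favored set for conditional two--stage codes. These bounds on the favored set involve only its volume.

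In this paper, we show that the shape of the set matters as well. A code pays a fixed price per unit of Fisher area of the boundary of the set it favors. We find the exact price, and we prove that no code can evade it by favoring an irregular set.

Surface terms are known in related problems. They appear in the worst-case regret of Gaussian location models~\cite{Mou} and in upper bounds on the capacity of peak-limited Gaussian channels~\cite{McK,TKB}. The boundary layer of the scalar peak-limited channel is studied in~\cite{AM}, and its half-line limit and high-amplitude capacity expansion in~\cite{HL}. We claim no novelty for that scalar problem, and we prove what we need about it. The passage from a nonlocal energy to a perimeter is in the spirit of~\cite{AB}; see also~\cite{San} for the entropy of a smoothed indicator. Our contribution is the sharp result for arbitrary favored sets in a general smooth family.

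Section~\ref{sec:background} reviews the known bounds and states the problem. Section~\ref{sec:main} presents the main results, and Section~\ref{sec:elab} discusses them through examples. The proofs are in the appendices.

\section{Background Review and Problem Statement}
\label{sec:background}
Let $\Theta$ be the closure of a bounded connected open set with smooth boundary. We assume that $\mu_\theta(x^n)$ is positive and continuous in $\theta$ on a neighborhood of $\bar U$, where $U\supset\Theta$ is bounded and open. The Fisher information per symbol, $I(\theta)$, is assumed smooth and positive definite there. We extend $I$ from $\bar U$ to a Riemannian metric on $\R^d$ that is Euclidean outside a compact set.

Volume and perimeter in this metric are denoted by $\vol$ and $\Per$. Thus $d\vol=|I(\theta)|^{1/2}d\theta$, and Jeffreys' prior is $\vol/V$ on $\Theta$, where $V=\vol\Theta$. The perimeter counts the whole boundary, including any part on $\partial\Theta$. For $d=1$ it counts endpoints.

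We call the family \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(A1)] If $\theta_n\to\theta\in U$, then under $\mu_{\theta_n}$ the process $h\mapsto\ln(\mu_{\theta_n+h/\sqrt n}/\mu_{\theta_n})(X^n)$ converges in law, in the uniform norm on compact sets, to $h^T\Delta-\frac12h^TI(\theta)h$, where $\Delta\sim N(0,I(\theta))$.
\item[(A2)] There is an estimator $\hat\theta$ such that, along such sequences, $\sqrt n(\hat\theta-\theta_n)$ converges in law to $N(0,I(\theta)^{-1})$. Each moment of $\sqrt n|\hat\theta-\theta|$ under $\mu_\theta$ is bounded uniformly in $n$ and $\theta\in U$.
\item[(A3)] The unnormalized mixture $M=\int_U\mu_\theta\,d\vol$ satisfies, uniformly on $\Theta$,
\[
\E_\theta\ln\frac{\mu_\theta(X^n)}{M(X^n)}=\frac d2\ln\frac n{2\pi e}+o(n^{-1/2}).
\]
\end{enumerate}
Theorem~\ref{thm:markov} verifies these conditions for memoryless and Markov sources.

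With $\theta$ drawn from Jeffreys' prior, our problem is to find
\begin{equation}
F_n(r)=\sup_{l_n}\mathbf{P}\left[R_n(l_n,\theta)\le r\right].
\end{equation}
The best general bound known to us combines the expansion of~\cite{CB} with the change-of-measure argument of~\cite{MF}.
\begin{fact}
\label{fact:first}
Uniformly in $r$,
\begin{equation}
F_n(r)\le\frac{1+o(1)}V\left(\frac{2\pi e}n\right)^{d/2}e^r .
\end{equation}
\end{fact}
This also follows from Lemma~\ref{lem:finite} below. The main theorem of~\cite{BF}, stated there without proof, asserts that a conditional two--stage code satisfies
\begin{equation}
\mathbf{P}\left[\frac{R_n(l_n,\theta)}{\frac d2\ln n}\ge1-\epsilon\right]\ge1-\frac1V\left(\frac{2\pi}{n^\epsilon}\right)^{d/2}
\label{eq:BF}
\end{equation}
for every real $\epsilon$. The constant $2\pi$ in~(\ref{eq:BF}) is too small, even for those codes (Section~\ref{sub:const}). Fact~\ref{fact:first} is therefore the bound to be improved.

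\section{Main Results on the Redundancy}
\label{sec:main}
The results involve two quantities. The first is the isoperimetric profile
\begin{equation}
\Pi(v)=\inf\left\{\Per E:\ E\subset\Theta,\ \vol E=\min(v,V)\right\},\qquad v>0.
\end{equation}
The second is a constant. Let $\gamma$ be the standard normal density, $\Phi$ the standard normal distribution function, and $\G$ convolution with $\gamma$. Put $\psi(t)=t-t\ln t$ and $\one_+=\one_{[0,\infty)}$. Call a locally finite measure $\nu$ on $[0,\infty)$ \emph{admissible} if it equals Lebesgue measure on some half-line $(L,\infty)$. Define
\begin{equation}
\mc{S}(\nu)=\int_\R\left[\psi(\G\nu)-\one_+\right]dx,\qquad
\sigma=\sup_{\nu\ \rm admissible}\mc{S}(\nu).
\end{equation}
The constant $\sigma$ depends on neither the family nor the dimension. We show in Appendix~\ref{app:half} that
\begin{equation}
0<-\int_\R\Phi\ln\Phi\,dx\le\sigma\le\sqrt{\pi e/2}.
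\label{eq:sigma}
\end{equation}
The following is the main result.

\begin{theorem}
\label{thm:main}
Consider a regular family. Let $r_n\to\infty$, and put $v_n=(2\pi e/n)^{d/2}e^{r_n}$. Then
\begin{equation}
F_n(r_n)=\frac1V\min\left\{V,\ v_n-(\sigma+o(1))\frac{\Pi(v_n)}{\sqrt n}\right\}.
\label{eq:main}
\end{equation}
Suppose further that $v_n\to v\in(0,V)$ and that the codes $l_n$ attain $F_n(r_n)$ up to $o(n^{-1/2})$. Then every subsequence of the sets $\{\theta\in\Theta:R_n(l_n,\theta)\le r_n\}$ has a further subsequence converging in measure to a set $E\subset\Theta$ with $\vol E=v$ and $\Per E=\Pi(v)$.
\end{theorem}

Let $C_d$ be the volume of the Euclidean unit ball. Since $\Pi(v)\sim dC_d^{1/d}v^{1-1/d}$ as $v\to0$, we obtain the sharp form of~(\ref{eq:BF}).
\begin{corollary}
\label{cor:eps}
For fixed $0<\epsilon<1$,
\begin{equation}
\inf_{l_n}\mathbf{P}\left[\frac{R_n(l_n,\theta)}{\frac d2\ln n}>1-\epsilon\right]
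=1-\frac1V\left(\frac{2\pi e}{n^\epsilon}\right)^{d/2}
\left(1-\frac{(\sigma+o(1))\,dC_d^{1/d}}{\sqrt{2\pi e}\;n^{(1-\epsilon)/2}}\right).
\end{equation}
\end{corollary}
At the other end of the range, the favored set is all of $\Theta$.
\begin{corollary}
\label{cor:minimax}
The minimax redundancy of a regular family is
\begin{equation}
\bar R_n=\frac d2\ln\frac n{2\pi e}+\ln V+\frac{\sigma\Per\Theta}{V\sqrt n}+o(n^{-1/2}).
\end{equation}
\end{corollary}

Next, we treat a fixed level, where the leading term of Fact~\ref{fact:first} is no longer correct. Let
$g(d)=\ln\Gamma(\frac d2+1)-\frac d2\ln\frac d{2e}$. This is the two--stage penalty of~\cite{BF}, and $e^{g(d)}\sim\sqrt{\pi d}$ as $d\to\infty$.
\begin{theorem}
\label{thm:fixed}
For a regular family and fixed $r>0$,
\begin{equation}
e^{-g(d)}-o(1)\ \le\ \frac{V F_n(r)}{\left[\frac{2\pi e}n\left(e^{2r/d}-1\right)\right]^{d/2}}\ \le\ 1+o(1).
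\end{equation}
\end{theorem}
The upper bound improves Fact~\ref{fact:first} by the factor $(1-e^{-2r/d})^{d/2}$. At a given redundancy per parameter, this factor is exponentially small in $d$.

Finally, the hypotheses hold in the standard models.
\begin{theorem}
\label{thm:markov}
Let $\mu_\theta$ be Markov of a fixed order $k\ge0$. Suppose that, on a neighborhood of $\bar U$, the transition probabilities and the initial law are positive and smooth in $\theta$, and that the map from $\theta$ to the transition probabilities is an injective immersion. Then the family is regular.
\end{theorem}

\section{Elaboration on the Results}
\label{sec:elab}
We first explain the change of constant in~(\ref{eq:BF}). We then examine the size of the surface term and the scope of the results.

\subsection{Conditional Two--Stage Codes}
\label{sub:const}
A conditional two--stage code sends the most likely point $\phi$ among $2^m$ estimate points. It then codes $x^n$ with probability $\mu_\phi(x^n)/A(\phi)$, where $A(\phi)$ is the $\mu_\phi$-probability that $\phi$ is selected.

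Take Bernoulli sources with $\Theta=[\frac14,\frac34]$ and $2^m\asymp n^{3/4}$ points at equal Fisher spacing $s=V2^{-m}$. For each point other than the two extreme ones, the local limit theorem gives $A(\phi)=(1+o(1))s\sqrt{n/2\pi}$. On the sequences selecting such a point, $\ln\mu_\phi$ is within $O(ns^2)=o(1)$ of the maximal log-likelihood. For an interior $\theta$, the extreme points are selected with exponentially small probability, and the maximal log-likelihood exceeds $\ln\mu_\theta$ by $\frac12+o(1)$ on average. Hence
\[
R_n(l_n,\theta)=\tfrac12\ln\frac n{2\pi e}+\ln V+o(1).
\]
The probability of redundancy below $\frac12\ln\frac n{2\pi}+\ln V-\frac14$ thus tends to one, whereas~(\ref{eq:BF}) would bound it by $e^{-1/4}$.

\subsection{The Size of the Surface Term}
The two bounds in~(\ref{eq:sigma}) are about $0.90$ and $2.07$. Numerical quadrature for $\nu=3.4\,\delta_0+\one_{[1.5,\infty)}dx$ gives $\mc{S}(\nu)\approx1.96$, so $\sigma$ is close to $2$. No proof uses this value. The usual converse places Jeffreys' prior on the favored set. Its boundary profile is $\nu=\one_+dx$, which gives only the lower value $0.90$.

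For $d=1$ we have $\Pi\equiv2$. Hence, for $r\to\infty$,
\[
F_n(r)=\min\left\{1,\ \frac{\sqrt{2\pi e}\,e^r-2\sigma+o(1)}{V\sqrt n}\right\}.
\]
For ternary memoryless sources, the Fisher metric is that of a sphere of radius $2$. If $\Theta$ contains a spherical cap of area $v$, then $\Pi(v)=\sqrt{4\pi v-v^2/4}$. For $v=\pi$, which is half the area of the simplex, and $n=512$, the surface term is about $17\%$ of the volume term.

\subsection{Scope of the Results}
Lemma~\ref{lem:finite} holds at every length, but the theorems are asymptotic in $n$ for fixed $d$. The figure above therefore shows the size of a term and is not a guarantee at $n=512$. The set $\Theta$ must avoid the faces of the simplex, where the Fisher information is unbounded. For fixed $r$, we have not closed the gap $e^{g(d)}$ in Theorem~\ref{thm:fixed}.

\appendices

\section{The Isoperimetric Profile}
\label{app:geom}
Below, $c$ and $C$ denote positive constants that do not depend on $n$, and $|A|$ is the Lebesgue measure of a set $A$. We use compactness, lower semicontinuity, smooth approximation and the coarea formula for sets of finite perimeter~\cite{Mag}. We also use the theorem of B\'erard and Meyer~\cite{BM}: on a compact Riemannian manifold, sets of volume $v\to0$ have perimeter at least $(1-o(1))dC_d^{1/d}v^{1-1/d}$. It applies here because $\bar U$ embeds isometrically in a Riemannian torus of dimension $d$.

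\begin{lemma}
\label{lem:geom}
(a) $\Pi$ is positive and continuous, and $\Pi(v)\sim dC_d^{1/d}v^{1-1/d}$ as $v\to0$.

(b) If $v_n\to v\in[0,V]$, $\vol E_n\sim v_n$, and $E_n$ lies within distance $o(1)$ of $\Theta$, then $\Per E_n\ge(1-o(1))\Pi(v_n)$.

(c) Let $\delta>0$, and let $a_n\in(0,V]$ converge. For large $n$ there is $E_n\subset\Theta$ with $\vol E_n=a_n$ and $\Per E_n\le(1+\delta)\Pi(a_n)$. The $E_n$ can be taken to be shrinking geodesic balls about a fixed interior point, or parallel sets at distance $o(1)$ from a fixed smooth set.
\end{lemma}
\begin{IEEEproof}
At volume zero, all three claims follow from the B\'erard--Meyer theorem and the volume and area of small balls. Positivity follows from the Euclidean isoperimetric inequality.

Let $0<v\le V$. Sets as in (b) with bounded perimeter have a subsequence converging in measure to a subset of $\Theta$ of volume $v$. Hence $\liminf\Per E_n\ge\Pi(v)$. In particular, $\Pi$ is lower semicontinuous.

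There is also a smooth $E\subset\Theta$ of volume $v$ with perimeter arbitrarily close to $\Pi(v)$. For $v=V$, take $\Theta$. For $v<V$, start from a nearly minimizing set $E'$. Push it into the interior by a short inward flow, and approximate it by a smooth set in volume and perimeter. Since the interior of $\Theta$ is connected, some smooth field $\xi$ compactly supported there has $\int_{E'}\operatorname{div}\xi\,d\vol\ne0$. A short flow along $\xi$ restores the volume. The parallel sets of $E$ realize all nearby volumes in $(0,V]$, with nearby perimeters. This proves upper semicontinuity, and with it (a), (b) and (c).
\end{IEEEproof}
In particular, $\Pi(v)\asymp v^{1-1/d}$ for bounded $v$. If $v_n$ in Theorem~\ref{thm:main} is bounded, then $\sqrt n\,v_n^{1/d}\to\infty$ gives
\begin{equation}
v_n=O(\Pi(v_n)),\qquad \Pi(v_n)/\sqrt n=o(v_n).
\label{eq:scales}
\end{equation}

\section{The Half-Line Problem}
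\label{app:half}
The lower bound in~(\ref{eq:sigma}) is $\mc{S}(\one_+dx)$. For the upper bound we use McKellips' test function~\cite{McK}, namely $\rho(x)=e^{(1-x^2)/2}$ for $x<0$ and $\rho=1$ otherwise. Since $(x\gamma)'=(1-x^2)\gamma$, for $t\ge0$ we have
\[
\G\ln\rho(t)=-\tfrac t2e^{-t^2/2}\int_{-\infty}^0x\gamma(x)e^{tx}dx\ge0 .
\]
The inequality $\psi(s)\le\rho-s\ln\rho$ then gives $\mc{S}(\nu)\le\int(\rho-\one_+)=\sqrt{\pi e/2}$.

By dominated convergence, $\mc{S}$ is continuous under weak convergence of the part of $\nu$ in a fixed interval $[0,L]$. Thus $\sigma$ is also the supremum over admissible measures with bounded densities. The next lemma supplies a nearly optimal test function.

\begin{lemma}
\label{lem:dual}
Let $\delta>0$ and $m=d+1$. There is a continuous $\rho:\R\to(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $|\ln\rho(x)|\le C(1+x^2)$ and $|\rho-\one_+|(x)\le C(1+|x|)^{-m}$;
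\item[(ii)] $\G\ln\rho>0$ on $[0,\infty)$, and $\ln\rho(x)\ge cx^{-m}$ for large $x$;
\item[(iii)] $\int(\rho-\one_+)\le\sigma+\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $\varepsilon\in(0,1)$. Choose $L$ so that the supremum of $\mc{S}$ over measures equal to Lebesgue measure on $(L,\infty)$ is at least $\sigma-\varepsilon$. If $\nu[0,L]=a$, subadditivity of $\psi$ gives $\mc{S}(\nu)\le C_L(1+a)-a\ln a$. So this supremum is attained at some $\nu$. Put $\rho_0=\G\nu\ge\Phi(\cdot-L)$ and $k=\G\ln\rho_0$. Until the last sentence of the proof, constants do not depend on $L$ or $\varepsilon$.

We have $\psi(a+b)\ge\psi(a)-b\ln a-b^2/a$ for $a>0$ and $b\ge-a$. Therefore
\begin{equation}
\mc{S}(\nu+\xi)\ge\mc{S}(\nu)-\int k\,d\xi-\int\frac{(\G\xi)^2}{\rho_0}\,dx .
\label{eq:pert}
\end{equation}
For $\xi=t\delta_y$, the last integral is at most $t^2\int\gamma(x-y)^2/\Phi(x-L)\,dx$. This is finite, and it is at most $Ct^2$ if $y\ge L$. For $\xi=-t\nu|_S$ with $S$ bounded and $0<t<1$, it is at most $t^2\nu(S)$.

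Take these perturbations inside $[0,L]$ and let $t\to0$. We get $k\ge0$ on $[0,L]$ and $\int_{[0,L]}k\,d\nu\le0$, so $k=0$ $\nu$-a.e. on $[0,L]$. Take them beyond $L$ with $t=\sqrt\varepsilon$. Since $\mc{S}\le\sigma$, we get
\begin{equation}
k\ge-C\sqrt\varepsilon\ \text{ on }(L,\infty),\qquad
\int_L^{L+K}k\le(1+K)\sqrt\varepsilon\quad\text{for all }K>0.
\label{eq:kb}
\end{equation}

Suppose a subinterval of $[0,L]$ of length at most one has mass $a>0$. It contains a zero $y$ of $k$, and $\rho_0(y+z)\ge a\gamma(|z|+1)$. Thus $0=k(y)\ge\ln a-C$, so these masses are uniformly bounded. It follows that
\[
\Phi(x-L)\le\rho_0(x)\le1+Ce^{-(x-L)_+},\qquad |k(x)|\le Ce^{L-x}.
\]
Since $\int\rho_0\ln\rho_0=\int k\,d\nu=\int_L^\infty k$, we obtain
\[
\int(\rho_0-\one_+)=\mc{S}(\nu)+\int_L^\infty k\le\sigma+(1+K)\sqrt\varepsilon+Ce^{-K}.
\]
The two lower bounds on $k$ also give $k(x)\ge-C\varepsilon^{1/4}e^{(L-x)/2}$ for $x>L$. Now set
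\[
\rho(x)=\rho_0(x)\exp\left\{\varepsilon^{1/8}(1+|x-L|)^{-m}\right\}.
\]
This raises $\G\ln\rho_0(x)$ by at least $c\varepsilon^{1/8}(1+|x-L|)^{-m}$, and it raises the integral by at most $C\varepsilon^{1/8}$. Choosing $K$ large and then $\varepsilon$ small gives (iii) and the first part of (ii). The remaining claims, with constants depending on $L$ and $\varepsilon$, follow from the bounds on $\rho_0$ and its Gaussian decay at $-\infty$.
\end{IEEEproof}

\section{A Gaussian Inequality for Arbitrary Sets}
\label{app:gauss}
Put $\varphi(t)=t\ln t-t+1=1-\psi(t)\ge0$. For a finite measure $\pi$ of mass $\|\pi\|$ and a bounded Borel function $u\ge0$, let
\[
\Ent_\pi(u)=\int u\ln u\,d\pi-\Big(\int u\,d\pi\Big)\ln\frac{\int u\,d\pi}{\|\pi\|}
=\inf_{a>0}\int a\,\varphi(u/a)\,d\pi .
\]
By the second form, $\Ent_\pi(u)$ is nonnegative, and it is homogeneous, increasing and superadditive in $\pi$. If $u,u'\le H$ and $\|\pi\|,\|\pi'\|\le1$, then
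\begin{equation}
|\Ent_\pi(u)-\Ent_{\pi'}(u')|\le C_H\left(\|\pi-\pi'\|+\pi\{u\ne u'\}\right)^{1/2}.
\label{eq:holder}
\end{equation}
Indeed, on $\{0\le s\le Ha,\ a\le1\}$ the function $s\ln(s/a)$ has partial derivatives bounded by $C_H+|\ln s|$ in $s$ and by $H$ in $a$. It is therefore H\"older continuous with exponent $\frac12$.

For $S\subset\R^d$, using the $d$-dimensional $\gamma$ and $\G$, define
\[
\mc{E}_S(u)=\int_{\R^d}\Ent_{\gamma(x-z)\one_S(z)dz}(u)\,dx .
\]
This is increasing and superadditive in $S$. If $u$ has bounded support and vanishes off $S$, then
\begin{equation}
\mc{E}_S(u)=\int u\ln u-\int\G u\ln\G u+\int u\,\G\ln\G\one_S .
\label{eq:expand}
\end{equation}
For bounded $S$ and $A\subset S$, comparison of $\gamma(x-z)dz$ with a multiple of $dz$ gives
\begin{equation}
\mc{E}_S(\one_A)\ge c\,|A|\ln\frac{|S|}{|A|}\ge c\,\frac{|A|\,|S\setminus A|}{|S|},
\label{eq:poincare}
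\end{equation}
where $c$ depends only on $d$ and an upper bound for the diameter of $S$.

In dimension one, let $u_0$ be a bounded admissible density. The integrand of $\mc{E}_\R(u_0)$ is $\psi(\G u_0)-\G(\psi\circ u_0)$, and $\int(\G\one_+-\one_+)=0$. Hence
\begin{equation}
\mc{S}(u_0)=\mc{E}_\R(u_0)-\int_0^\infty\varphi(u_0).
\label{eq:S}
\end{equation}
The next lemma transplants $u_0$ to a set with gaps.

\begin{lemma}
\label{lem:transplant}
Let $A'\subset\R$ be a Borel set that is bounded below and contains a right half-line. Put $\tau(z)=|A'\cap(-\infty,z]|$ and $u'=\one_{A'}\cdot(u_0\circ\tau)$. Then $\int_{A'}\varphi(u')=\int_0^\infty\varphi(u_0)$ and $\mc{E}_\R(u')\ge\mc{E}_\R(u_0)$.
\end{lemma}
\begin{IEEEproof}
The map $\tau$ carries Lebesgue measure on $A'$ to Lebesgue measure on $[0,\infty)$. This gives the first claim.

The map is also nondecreasing and $1$-Lipschitz. For bounded $X$ and an independent standard normal $Z$, the differential entropy therefore satisfies $h(\tau(X)+Z)\le h(X+Z)$. This is a case of the entropic Kneser--Poulsen theorem of Aishwarya and Li~\cite{AL}. Here it can be seen directly. With $X_s=\tau(X)+s(X-\tau(X))$, integration by parts gives
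\[
\frac d{ds}h(X_s+Z)=\E\operatorname{Cov}\left(X_s,\,X-\tau(X)\mid X_s+Z\right)\ge0,\qquad 0\le s\le1,
\]
because both variables are nondecreasing functions of $X$.

Let $X$ have density proportional to $u'\one_{(-\infty,T]}$. By~(\ref{eq:expand}),
$\mc{E}_\R(u'\one_{(-\infty,T]})\ge\mc{E}_\R(u_0\one_{(-\infty,\tau(T)]})$.
Let $T\to\infty$, and apply~(\ref{eq:holder}) separately on $x\le T/2$ and $x>T/2$. The two sides tend to $\mc{E}_\R(u')$ and $\mc{E}_\R(u_0)$, each increased by the same finite constant $\mc{E}_\R(\one_{(-\infty,0]})$.
\end{IEEEproof}

The following lemma is the core of the converse. It assumes no regularity of the set $A$.

\begin{lemma}
\label{lem:core}
For each $\delta\in(0,\sigma)$ there are $\eta,\lambda>0$ with the following property. Let $S\subset\R^d$ be bounded, open and convex. Let $\zeta:\R^d\to[0,1]$ be quasi-concave and $\lambda$-Lipschitz, and let it vanish off $S$. Then for every Borel $A\subset S$ there is a bounded Borel $u\ge0$, vanishing off $A$, such that
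\begin{equation}
(1-\eta)\,\mc{E}_S(u)-\int_A\varphi(u)\ \ge\ (\sigma-\delta)\left|\int_A\nabla\zeta\right| .
\label{eq:core}
\end{equation}
\end{lemma}
\begin{IEEEproof}
First let $d=1$. Choose a bounded admissible density $u_0$ with $\mc{S}(u_0)\ge\sigma-\delta/4$. Say $u_0\le H$, and $u_0=1$ on $[L_0,\infty)$. Put $\kappa=\int_0^\infty\varphi(u_0)$, and choose $\eta\in(0,\frac12]$ with $\eta(\kappa+\sigma)\le\delta/2$. We will choose $K>2L_0$ large, then $\beta\in(0,\frac12)$ small, and then $\lambda$.

Split $S$ into equal windows with length in $[K,2K)$, using a single window if $|S|<K$. Call a window \emph{sparse} if $A$ fills less than a fraction $\beta$ of it, and \emph{dense} if $A$ fills more than a fraction $1-\beta$.

\emph{Case 1: both kinds of window occur.} Take the first window of each kind. After a reflection, we may assume that the sparse one, $[a,a')$, lies to the left of the dense one, $[b',b)$. Let $u'$ be given by Lemma~\ref{lem:transplant} for
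\[
A'=(A\cap[a',b'))\cup[b',\infty).
\]
Then $u'=0$ to the left of $a+K$, and $u'=1$ to the right of $b-K/2$. Set $u=u'$ on $A\cap[a',b)$ and $u=\one_A$ elsewhere. Thus $\int_A\varphi(u)\le\kappa$.

On $(a,b)$, the functions $u$ and $u'$ differ only inside the two windows, on a set of measure at most $4\beta K$. Integrating~(\ref{eq:holder}) over $x$ gives
\[
\mc{E}_S(u)\ge\mc{E}_{(a,b)}(u)\ge\mc{E}_{(a,b)}(u')-C_{H,K}\sqrt\beta .
\]
Next we compare $\mc{E}_{(a,b)}(u')$ with $\mc{E}_\R(u')$, again using~(\ref{eq:holder}).
\begin{itemize}
\item For $a+K/4\le x\le b-K/4$, the two integrands differ by at most $C_H(\Phi(a-x)+\Phi(x-b))^{1/2}$.
\item For $x<a+K/4$, comparison of $u'$ with the constant $0$ bounds the integrand of $\mc{E}_\R(u')$ by $C_H\Phi(x-a-K)^{1/2}$.
\item For $x>b-K/4$, comparison with the constant $1$ bounds it by $C_H\Phi(b-K/2-x)^{1/2}$.
\end{itemize}
Hence
\[
\mc{E}_{(a,b)}(u')\ge\mc{E}_\R(u')-4C_H\int_{K/4}^\infty\Phi(-t)^{1/2}dt .
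\]
Neither error depends on $b-a$. Choose $K$ and $\beta$ so that the two errors total at most $\delta/4$. Lemma~\ref{lem:transplant} and~(\ref{eq:S}) give $\mc{E}_S(u)\ge\kappa+\sigma-\delta/2$, so the left side of~(\ref{eq:core}) is at least $\sigma-\delta$. Since $\zeta$ is unimodal with values in $[0,1]$, we have $|\int_A\zeta'|\le1$, and~(\ref{eq:core}) follows.

\emph{Case 2: one kind of window is missing.} Take $u=\one_A$, so that $\int_A\varphi(u)=0$. Apply~(\ref{eq:poincare}) in each window and use $\int_S\zeta'=0$. This gives
\[
\mc{E}_S(\one_A)\ge c_K\beta\min\{|A|,|S\setminus A|\}\ge\frac{c_K\beta}\lambda\left|\int_A\zeta'\right| .
\]
It suffices to take $\lambda=c_K\beta/(2\sigma)$.

Now let $d>1$. Rotate so that $\int_A\nabla\zeta$ is parallel to the last axis, and write $z=(y,t)$ with $t\in\R$. Perform the construction above on each line $\{y\}\times\R$. It is jointly Borel in $(y,t)$, and the resulting $u$ is at most $H$. Since the Gaussian density is a product, superadditivity of $\Ent$ gives
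\[
\mc{E}_S(u)\ge\int\mc{E}_{S_y}(u(y,\cdot))\,dy,
\]
where $S_y$ is the section of $S$. Integrating the one-dimensional inequality over $y$ proves~(\ref{eq:core}).
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}: The Converse}
\label{app:conv}
For $S\subset U$, define the analogue of $\mc{E}_S$ for the sources by
\[
\mc{E}^n_S(u)=\sum_{x^n}\Ent_{\mu_\theta(x^n)\one_S(\theta)d\vol(\theta)}(u).
\]
It is also increasing and superadditive in $S$.

\begin{lemma}
\label{lem:finite}
For any $n$, $l_n$ and $r$, let $B=\{\theta\in\Theta:R_n(l_n,\theta)\le r\}$ and $w=\exp\{r-\min_\Theta\E_\theta\ln(\mu_\theta/M)\}$. Every bounded Borel $u\ge0$ that vanishes off $B$ satisfies
\begin{equation}
w\ge\vol B-\int_B\varphi(u)\,d\vol+\mc{E}^n_U(u).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $q=e^{-l_n}$ and $M_u=\int u\mu_\theta\,d\vol$. For $\theta\in B$ we have $\E_\theta\ln(wq/M)\ge0$. Integrate this against $u\,d\vol$, and use $\ln t\le t-1$ and Kraft's inequality:
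\[
0\le\sum M_u\ln\frac{M_u}M+\sum M_u\ln\frac{wq}{M_u}
\le\int u\ln u\,d\vol-\mc{E}^n_U(u)+w-\int u\,d\vol .
\]
Rearranging gives the claim.
\end{IEEEproof}

Let $D=(0,L)^d$. On the cell $D_\vartheta=\vartheta+D/\sqrt n$ we use the coordinates $h=\sqrt n(\theta-\vartheta)$ and $z=I(\vartheta)^{1/2}h$. In the coordinate $z$, the cell is $S_\vartheta=I(\vartheta)^{1/2}D$, and $d\vol=(1+o(1))n^{-d/2}dz$ uniformly.

\begin{lemma}
\label{lem:transfer}
Fix $L$ and $\eta\in(0,1)$. For large $n$, every cell meeting $\Theta$ and every bounded Borel $u\ge0$ satisfy
\[
\mc{E}^n_{D_\vartheta}(u)\ge(1-\eta)\,n^{-d/2}\mc{E}_{S_\vartheta}(u).
\]
\end{lemma}
\begin{IEEEproof}
Let $Z$ be standard normal in $\R^d$. For $h\in D$, put
\[
\Lambda_\vartheta(h)=|I(\vartheta)|^{1/2}e^{Z^TI(\vartheta)^{1/2}h-h^TI(\vartheta)h/2},\qquad
\Lambda^n_\vartheta(h)=\left|I\left(\vartheta+\tfrac h{\sqrt n}\right)\right|^{1/2}\frac{\mu_{\vartheta+h/\sqrt n}(X^n)}{\mu_\vartheta(X^n)} .
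\]
By homogeneity, $\mc{E}_{S_\vartheta}(u)=\E\Ent_{\Lambda_\vartheta dh}(u)$ and $n^{d/2}\mc{E}^n_{D_\vartheta}(u)=\E_\vartheta\Ent_{\Lambda^n_\vartheta dh}(u)$.

By compactness, it suffices to consider $\vartheta=\vartheta_n$ converging to a point of $\Theta$. By (A1) and Skorokhod's representation, we can couple the processes so that $m_n=\min\{1,\inf_D\Lambda^n_\vartheta/\Lambda_\vartheta\}\to1$ almost surely. Monotonicity of $\Ent$ gives
\[
n^{d/2}\mc{E}^n_{D_\vartheta}(u)\ge\mc{E}_{S_\vartheta}(u)-\E\Big[(1-m_n)\sup_D\Lambda_\vartheta\Big]\Ent_{dh}(u),\qquad
\mc{E}_{S_\vartheta}(u)\ge\E\Big[\inf_D\Lambda_\vartheta\Big]\Ent_{dh}(u).
\]
Since $|\ln\Lambda_\vartheta|\le C(1+|Z|)$, the first expectation tends to zero and the second is bounded away from zero. Neither depends on $u$.
\end{IEEEproof}

We now prove the upper bound in~(\ref{eq:main}). Passing to subsequences, we may assume that $v_n\to v\in[0,V]$, since the bound is trivial for a larger limit. Take any codes $l_n$. Let $B_n$ and $w_n$ be as in Lemma~\ref{lem:finite}, and put $\Xi_n=w_n-\vol B_n\ge0$. By (A3) and~(\ref{eq:scales}), $w_n=v_n+o(\Pi(v_n)/\sqrt n)$. It therefore suffices to show that
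\begin{equation}
\liminf_{n\to\infty}\frac{\sqrt n\,\Xi_n}{\Pi(v_n)}\ge\sigma .
\label{eq:goal}
\end{equation}
We may assume that this ratio is bounded. Then $\Xi_n=o(v_n)$ and $\vol B_n\sim v_n$, by~(\ref{eq:scales}).

Fix a small $\delta>0$, and take $\eta$ and $\lambda$ from Lemma~\ref{lem:core}. Let $\zeta(h)=\min\{1,\lambda'\operatorname{dist}(h,D^c)\}$, with Euclidean distance. Choose $\lambda'$ so small that $\zeta$ is $\lambda$-Lipschitz in the coordinate $z$ of every cell. Then choose $L$ so large that $\int\zeta\,dh\ge(1-\delta)L^d$. Define
\[
f_n(\vartheta)=\frac1{\int\zeta\,dh}\int\one_{B_n}\left(\vartheta+\tfrac h{\sqrt n}\right)\zeta(h)\,dh .
\]
This Lipschitz function takes values in $[0,1]$ and vanishes outside an $o(1)$-neighborhood of $\Theta$. Also $\int f_n\,d\vol\sim\vol B_n$.

Let $A_\vartheta$ be the set $B_n\cap D_\vartheta$ in the coordinate $z$. Write $\|\nabla f_n\|=|I^{-1/2}\nabla f_n|$ for the Riemannian norm of the gradient. Differentiating the convolution gives
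\begin{equation}
\left|\int_{A_\vartheta}\nabla_z\zeta\,dz\right|=n^{-1/2}\Big(\int\zeta\,dh\Big)\,|I(\vartheta)|^{1/2}\,\|\nabla f_n(\vartheta)\| .
\label{eq:grad}
\end{equation}

Let $\vartheta$ run over a grid $b+(L/\sqrt n)\mathbb{Z}^d$. The cells are disjoint and cover $\R^d$ up to a null set. In each cell meeting $\Theta$, choose $u$ by Lemma~\ref{lem:core} for the set $A_\vartheta$. Apply Lemma~\ref{lem:finite}, superadditivity, and Lemma~\ref{lem:transfer} with $\eta/2$. For large $n$, uniformly in $b$,
\begin{align*}
\Xi_n&\ge n^{-d/2}\sum_\vartheta\left[\left(1-\tfrac\eta2\right)\mc{E}_{S_\vartheta}(u)-\left(1+\tfrac\eta2\right)\int_{A_\vartheta}\varphi(u)\,dz\right]\\
&\ge(\sigma-\delta)\,n^{-d/2}\sum_\vartheta\left|\int_{A_\vartheta}\nabla_z\zeta\,dz\right| .
\end{align*}
The second step uses $1-\frac\eta2\ge(1+\frac\eta2)(1-\eta)$. Average over $b\in D/\sqrt n$ and use~(\ref{eq:grad}) to obtain
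\begin{equation}
\sqrt n\,\Xi_n\ge(\sigma-\delta)(1-\delta)\int\|\nabla f_n\|\,d\vol .
\label{eq:TV}
\end{equation}

Repeat the argument with $u=\one_{B_n}$, using~(\ref{eq:poincare}) in place of Lemma~\ref{lem:core}. Since $f_n(1-f_n)(\vartheta)\le C|A_\vartheta||S_\vartheta\setminus A_\vartheta|$, we get
\begin{equation}
\int f_n(1-f_n)\,d\vol\le C\,\Xi_n=o(v_n).
\label{eq:binary}
\end{equation}
For each $t\in(0,1)$ we have $|\one_{\{f_n>t\}}-f_n|\le f_n(1-f_n)/\min(t,1-t)$. Hence $\vol\{f_n>t\}\sim v_n$. The coarea formula, Lemma~\ref{lem:geom}(b) and Fatou's lemma give
\[
\int\|\nabla f_n\|\,d\vol=\int_0^1\Per\{f_n>t\}\,dt\ge(1-o(1))\Pi(v_n).
\]
Insert this in~(\ref{eq:TV}) and let $\delta\to0$. This proves~(\ref{eq:goal}).

For the last assertion of the theorem, we use the matching lower bound of Appendix~\ref{app:ach}. The hypothesis then gives $\sqrt n\,\Xi_n\to\sigma\Pi(v)$. By~(\ref{eq:TV}), the $f_n$ have bounded variation, uniformly in $n$. By~(\ref{eq:binary}), a subsequence converges in $L^1$ to an indicator $\one_E$, with $E\subset\Theta$ and $\vol E=v$. For every choice of $\delta$, the difference $f_n-\one_{B_n}$ tends weakly to zero. So $\one_{B_n}\to\one_E$ weakly, and hence in $L^1$, because the limit is an indicator. Lower semicontinuity and~(\ref{eq:TV}) give $\Per E\le\sigma\Pi(v)/((\sigma-\delta)(1-\delta))$ for every small $\delta$. Thus $\Per E=\Pi(v)$.

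\section{Proof of Theorem~\ref{thm:main}: The Code}
\label{app:ach}
We modify the Jeffreys mixture in a layer around the boundary of the favored set. Boundary corrections of this mixture go back to Xie and Barron~\cite{XB}. The profile used here is that of Lemma~\ref{lem:dual}.

Assume, along a subsequence, that $v_n$ converges in $[0,\infty]$. Fix $\delta'>0$, and choose $\delta>0$ with $(\sigma+\delta)(1+\delta)<\sigma+\delta'$. Put
\[
a_n=\min\left\{V,\ v_n-(\sigma+\delta')\Pi(v_n)/\sqrt n\right\}.
\]
Then $a_n\sim\min(v_n,V)$ and $\Pi(a_n)\sim\Pi(v_n)$. Take $E_n$ from Lemma~\ref{lem:geom}(c). If the $E_n$ are balls, their radii $\tau_n$ satisfy $\sqrt n\,\tau_n\to\infty$.

Let $t_n(\theta)$ be $\sqrt n$ times the signed Fisher distance from $\theta$ to $\partial E_n$, positive inside $E_n$. With $\rho$ from Lemma~\ref{lem:dual}, define the code by
\begin{equation}
e^{-l_n(x^n)}=\frac{M(x^n)\,\rho(t_n(\hat\theta))}{\Omega_n},\qquad
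\Omega_n=\int_U\E_\theta\,\rho(t_n(\hat\theta))\,d\vol .
\end{equation}
Kraft's inequality holds with equality. By (A3), uniformly on $\Theta$,
\begin{equation}
R_n(l_n,\theta)=\frac d2\ln\frac n{2\pi e}+\ln\Omega_n-\E_\theta\ln\rho(t_n(\hat\theta))+o(n^{-1/2}).
\label{eq:red}
\end{equation}

Write $t=t_n(\theta)$ and $\xi=t_n(\hat\theta)-t$. The signed distance is Lipschitz, so (A2) bounds every moment of $\xi$, uniformly in $n$ and $\theta\in U$. Near $\partial E_n$ the signed distance has unit gradient. Its Hessian is $O(1)$ for parallel sets, and it is $O(1/\tau_n)$ within distance $\tau_n/2$ of the boundary for balls. Hence $\xi$ converges in law to $N(0,1)$ along every sequence of parameters with bounded $t$. By Lemma~\ref{lem:dual}(i) and uniform integrability,
\begin{equation}
\E_\theta\ln\rho(t+\xi)=\G\ln\rho(t)+o(1),\qquad \E_\theta\rho(t+\xi)=\G\rho(t)+o(1),
\label{eq:layer}
\end{equation}
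uniformly on $|t|\le T$, for each fixed $T$.

\emph{The expectation in~(\ref{eq:red}).} For large $t$, the event $|\xi|\le t/2$ contributes at least $ct^{-m}$ to $\E_\theta\ln\rho(t+\xi)$. Its complement contributes $O(t^{-m-1})$, by the moment bounds. So the expectation is positive for $t\ge T_0$, with $T_0$ independent of $n$. On $0\le t\le T_0$ it is positive for large $n$, by~(\ref{eq:layer}) and Lemma~\ref{lem:dual}(ii). It is therefore positive on all of $E_n$.

\emph{The normalizer.} We have
\[
\Omega_n-a_n=\int_U\left[\E_\theta\rho(t+\xi)-\one_+(t)\right]d\vol .
\]
The integrand is $O((1+|t|)^{-d-1})$, by Lemma~\ref{lem:dual}(i) and the moment bounds. For both types of set $E_n$ and all $T\ge1$,
\[
\vol\{\theta\in U:|t_n|\le T\}\le CT^d\Per E_n/\sqrt n .
\]
Summing over dyadic shells, the region $|t|>T$ contributes $O(\Per E_n/(T\sqrt n))$. For fixed $T$, the level sets of $t_n$ in $|t|\le T$ have area $(1+o(1))\Per E_n$. Apply the coarea formula and~(\ref{eq:layer}), and then let $T\to\infty$. Since $\int(\G\rho-\one_+)=\int(\rho-\one_+)$, we obtain
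\[
\Omega_n\le a_n+(\sigma+\delta+o(1))\frac{\Per E_n}{\sqrt n}\le v_n-c\,\frac{\Pi(v_n)}{\sqrt n}.
\]
Also $\Omega_n=O(\Pi(v_n))$, so the last term absorbs the error $o(n^{-1/2})$ in~(\ref{eq:red}). Thus $R_n(l_n,\theta)\le r_n$ on $E_n$ for large $n$, and $VF_n(r_n)\ge a_n$. Since $\delta'$ is arbitrary, the proof of Theorem~\ref{thm:main} is complete.

Corollary~\ref{cor:eps} follows from~(\ref{eq:main}) and Lemma~\ref{lem:geom}(a). For Corollary~\ref{cor:minimax}, take $v_n=V+(\sigma+\delta')\Per\Theta/\sqrt n$. Then $E_n=\Theta$, so the code above gives $\bar R_n\le r_n$. If instead $v_n=V+(\sigma-\delta')\Per\Theta/\sqrt n$, then~(\ref{eq:main}) gives $F_n(r_n)<1$ for large $n$, so $\bar R_n\ge r_n$.

\section{Proof of Theorem~\ref{thm:fixed}}
\emph{Upper bound.} Take any codes, and use the notation of Appendix~\ref{app:conv}. We have $n^{d/2}w_n\to(2\pi e)^{d/2}e^r$ and $\vol B_n\le w_n$. So we may assume that $n^{d/2}\vol B_n\to\beta\in(0,\infty)$.

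Fix $L>2K>0$. Let $B'$ be the part of $B_n$ at distance at least $K$, in the coordinate $h$, from the faces of the grid cells. For some shift of the grid, $\vol B'\ge(1-2K/L)^d\vol B_n$. Apply Lemma~\ref{lem:finite} with $u=s\one_{B'}$ and optimize over $s>0$. This gives
\begin{equation}
w_n\ge\vol B'\cdot\exp\left\{\mc{E}^n_U(\one_{B'})/\vol B'\right\}.
\label{eq:opt}
\end{equation}

Let $A$ be the part of $B'$ in one cell, in the coordinate $z$. Then $|A|\le\beta+o(1)$. Each point of $A$ is the center of a ball of radius $cK$ contained in $S_\vartheta$. Hence $\G\ln\G\one_{S_\vartheta}\ge-\omega(K)$ on $A$, where $\omega(K)\to0$ as $K\to\infty$ by monotone convergence.

For $X$ uniform on $A$ and an independent standard normal $Z$, the entropy power inequality~\cite{CT} states that $e^{2h(X+Z)/d}\ge|A|^{2/d}+2\pi e$. By~(\ref{eq:expand}),
\[
\mc{E}_{S_\vartheta}(\one_A)\ge|A|\left[\frac d2\ln\left(1+\frac{2\pi e}{|A|^{2/d}}\right)-\omega(K)\right].
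\]
Sum over the cells using Lemma~\ref{lem:transfer}, and insert the result in~(\ref{eq:opt}). Let $n\to\infty$, $\eta\to0$, $L\to\infty$ and $K\to\infty$, in this order. We obtain
\[
(2\pi e)^{d/2}e^r\ge\left(\beta^{2/d}+2\pi e\right)^{d/2},
\]
which is the upper bound.

\emph{Lower bound.} Fix an interior point $\theta_0$. Put $z(\theta)=\sqrt n\,I(\theta_0)^{1/2}(\theta-\theta_0)$ and $\tau=e^{2r/d}$. Let $e^{-l_n}$ be proportional to $M\exp\{-|z(\hat\theta)|^2/2\tau\}$. By (A2) and dominated convergence, the normalizer is $(1+o(1))(2\pi\tau/n)^{d/2}$. By (A2) and (A3), the redundancy at the parameter with a fixed coordinate $z$ tends to
\[
r+\frac{|z|^2-d(\tau-1)}{2\tau}.
\]
Fatou's lemma now gives
\[
\liminf n^{d/2}VF_n(r)\ge C_d\left(d(\tau-1)\right)^{d/2}=e^{-g(d)}\left(2\pi e(\tau-1)\right)^{d/2}.
\]

\section{Proof of Theorem~\ref{thm:markov}}
We condition on the first $k$ symbols. All estimates are uniform in them. Let $N$ be the vector of counts of (context, symbol) pairs, and let $\pi_\theta$ be the stationary law of a pair. Let $\lambda(\theta)$ be the vector of logarithms of the transition probabilities, and put $Z=(N-n\pi_\theta)/\sqrt n$.

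The chains are uniformly ergodic on $\bar U$. Solving the Poisson equation writes $\sqrt nZ$ as a martingale with bounded increments plus a bounded remainder. By Azuma's inequality, $Z$ has uniformly sub-Gaussian tails. By the martingale central limit theorem, $Z$ has a centered Gaussian limit along every convergent sequence of parameters.

Put $\Delta=Z\cdot\nabla\lambda(\theta)$. Since $\pi_\theta\cdot\nabla\lambda(\theta)=0$, the vector $\sqrt n\Delta$ is the score martingale. Hence $\E\Delta\Delta^T=I(\theta)+O(1/n)$, where $I(\theta)=-\pi_\theta\cdot\nabla^2\lambda(\theta)$.

For $\theta$ and $\theta'=\theta+h/\sqrt n$ in $\bar U$, the log-likelihood ratio is
\[
\ell(h)=(n\pi_\theta+\sqrt nZ)\cdot(\lambda(\theta')-\lambda(\theta))+b(\theta')-b(\theta),
\]
where the smooth function $b$ comes from the initial law. By Pinsker's inequality and the injective immersion hypothesis, $\pi_\theta\cdot(\lambda(\theta')-\lambda(\theta))\le-c|\theta'-\theta|^2$. Therefore
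\begin{equation}
\ell(h)\le-c|h|^2+C(1+|Z|)|h| .
\label{eq:tail}
\end{equation}
For $|h|\le\ln^2n$, Taylor's formula gives
\begin{equation}
\ell(h)=h^T\Delta-\tfrac12h^TI(\theta)h+\frac{P_1(h,Z)}{\sqrt n}+O\left(\frac{(1+|Z|)(1+|h|)^4}n\right).
\label{eq:taylor}
\end{equation}
Here $P_1=h^T\nabla b+\frac12Z\cdot\nabla^2\lambda[h,h]+\frac16\pi_\theta\cdot\nabla^3\lambda[h,h,h]$ is an odd polynomial in $(h,Z)$. This proves (A1).

Let $\hat\theta$ maximize the likelihood over $\bar U$. By~(\ref{eq:tail}), $\sqrt n|\hat\theta-\theta|\le C(1+|Z|)$. By~(\ref{eq:taylor}), $\sqrt n(\hat\theta-\theta)-I(\theta)^{-1}\Delta\to0$ in probability, locally uniformly in $U$. This proves (A2).

For (A3), let $\theta\in\Theta$. The event $|Z|>\ln n$ has probability $O(e^{-c\ln^2n})$, and $|\ln(\mu_\theta/M)|=O(n)$ always, so this event is negligible. On its complement,~(\ref{eq:tail}) shows that $|h|>\ln^2n$ contributes $O(n^{-2})$ to $\int e^{\ell(h)}dh$. On $|h|\le\ln^2n$, use~(\ref{eq:taylor}) and expand $|I(\theta')|^{1/2}$ to first order. Gaussian integration gives
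\[
\frac{M}{\mu_\theta}=\left(\frac{2\pi}n\right)^{d/2}e^{\Delta^TI(\theta)^{-1}\Delta/2}
\left(1+\frac{P_2(Z)}{\sqrt n}+O\left(\frac{\ln^Cn}n\right)\right).
\]
The polynomial $P_2$ has bounded coefficients. It is odd, because the first-order terms are odd in $(h,Z)$ and the mean $I(\theta)^{-1}\Delta$ of the Gaussian in $h$ is linear in $Z$. The central limit theorem and uniform integrability give $\E P_2(Z)\to0$ uniformly. Since $\E\Delta^TI(\theta)^{-1}\Delta=d+O(1/n)$, taking logarithms and expectations proves (A3).

\end{document}
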